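# Pure Bayesian Nash Equilibrium for Uniform Multigames with Dominance Types and Correlated Quasi-Analytic Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huot and Edalat proved that a two-action uniform multigame with independent, continuously distributed types has a pure Bayesian Nash Equilibrium if each agent has a strictly dominant action in some local game. We extend this theorem to any finite number of actions and to correlated types. Call an agent *separated* if, of any two of its actions, one strictly dominates the other at some type. A pure equilibrium exists when all agents are separated and each agent's belief density depends quasi-analytically, for instance analytically, on its own type. The correlation may be arbitrarily strong.

We then determine exactly which agents must be separated to guarantee existence under every positive prior density in a given Denjoy–Carleman class. The answer depends on the directed cycles of the graph recording who influences whom. For a quasi-analytic class and two local games, one separated agent on each cycle is necessary and sufficient. For a quasi-analytic class and three or more local games, every agent on a cycle must be separated. For any other class, a single cycle permits non-existence even if all agents are separated.

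**Keywords:** Multigame · Correlated types · Quasi-analytic class · Threshold strategy · Pure Bayesian Nash Equilibrium

## 1 Introduction

A single decision often has several consequences. A firm that adopts a cleaner technology changes its costs, its market share and its reputation, and only the firm knows how it weighs them. Uniform multigames model this situation by taking the vector of weights as the agent's private type. A pure equilibrium then predicts a definite decision for each vector of weights.

Firms that face the same customers and regulators are unlikely to have independent weights, and this affects the existence of pure equilibria. With independent types, a change of type alters an agent's preferences but not its beliefs, so indifference is described by a linear equation. With correlated types, it alters both. The two effects can cancel on a set of positive measure, and equilibrium may require all of those types to randomize. This paper determines how much regularity of the prior, and how much dominance in the payoffs, is needed to guarantee a pure equilibrium.

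### 1.1 Bayesian games

Fix $m\ge 2$ and let $\Theta=\{\theta\in\mathbb R^m_+:\sum_j\theta_j=1\}$. Integrals over $\Theta$ and its powers, and the term "almost every", refer to the uniform probability measure. The index $-i$ refers to the agents other than $i$.

**Definition 1.** A *Bayesian game* consists of:

1. A set $I=\{1,\dots,n\}$ of agents, with finite action sets $A_i$ and types $\theta_i\in\Theta$.
2. Utilities $u_i(a,\theta)$, for $a\in\prod_iA_i$, that are continuous in $\theta\in\Theta^n$.
3. Integrable *belief kernels* $F_i:\Theta^n\to\mathbb R_+$ such that $Z_i(\theta_i):=\int F_i(\theta)\,d\theta_{-i}>0$ almost everywhere.

Type $\theta_i$ believes that $\theta_{-i}$ has density $F_i(\theta_i,\cdot)/Z_i(\theta_i)$. Beliefs may be subjective. A common prior with positive density $f$ corresponds to $F_i=f$ for all $i$.

A strategy is a measurable map $\sigma_i$ from $\Theta$ to probability distributions on $A_i$. It is *pure* if its values are point masses. Up to the factor $Z_i(\theta_i)$, the expected utility of an action $b\in A_i$ is
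$$
W_i(b,\theta_i;\sigma)=\int F_i(\theta)\sum_{a_{-i}}u_i(b,a_{-i},\theta)\prod_{k\ne i}\sigma_k(\theta_k,a_k)\,d\theta_{-i}.
$$
A profile $\sigma$ is a *Bayesian Nash Equilibrium* (BNE) if, for every $i$ and almost every $\theta_i$, the distribution $\sigma_i(\theta_i)$ is supported on maximizers of $W_i(\cdot,\theta_i;\sigma)$.

**Theorem 1 (Milgrom–Weber [16], Balder [2]).** *A game with finitely many agents, finite action sets, independent types and integrable payoffs, which may depend on all types, has an equilibrium in behavioural strategies.*

Applying this to uniform types and the payoffs $F_iu_i$ shows that every game of Definition 1 has a possibly mixed BNE.

### 1.2 Uniform multigames with correlated types

**Definition 2 ([7, 13]).** A (normalized) *uniform multigame* with $m$ local games is a Bayesian game with
$$u_i(a,\theta)=\sum_{j=1}^m\theta_{ij}\,u_{ij}(a).$$
Here $u_{ij}$ is agent $i$'s payoff in local game $j$. When $m=2$ it is a *double game*.

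With two actions $C$ and $D$, a local game is *purely cooperative* for an agent if $C$ is strictly dominant in it, and *purely competitive* if $D$ is. Huot and Edalat [13, Theorems 3 and 4] obtain a pure BNE when there are two actions, each agent has such a local game, and $F_i$ does not depend on $\theta_i$. The following condition extends their hypothesis on payoffs.

**Definition 3.** Agent $i$ is *separated* if, for any distinct $b,b'\in A_i$, there is a type $\theta_i$ at which
$$u_i(b,a_{-i},\theta_i,\theta_{-i})-u_i(b',a_{-i},\theta_i,\theta_{-i})\tag{1}$$
has the same strict sign for all $a_{-i}$ and $\theta_{-i}$. This *dominance type* may depend on the pair $b,b'$.

**Definition 4.** The *influence graph* has vertex set $I$. It has an arc $k\to i$, for $k\ne i$, if some difference (1) can be changed by changing $a_k$ alone. All cycles below are directed.

**Definition 5.** A *weight sequence* is a positive sequence $M=(M_q)_{q\ge0}$ with $M_0=M_1=1$ and $M_q/q!$ log-convex. For a convex body $K$, the *Denjoy–Carleman class* $\mathcal C^M(K)$ consists of the functions $g$ that extend smoothly to a neighbourhood of $K$ on which, for some constants $C,R$,
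$$|\partial^\alpha g|\le C R^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha.\tag{2}$$
We call $M$ *quasi-analytic* if $\sum_qM_q/M_{q+1}=\infty$.

Derivatives on $\Theta$ are taken in its affine hull. The sequence $M_q=q!$ gives the real-analytic functions. The Gevrey sequences $(q!)^s$ with $s>1$ are not quasi-analytic.

We prove three results.

- **Any number of local games (Theorem 2).** A pure BNE exists if every agent on a cycle is separated and has a belief kernel that is quasi-analytic in its own type, in the sense of Definition 6. This contains the theorem of Huot and Edalat.
- **Double games (Theorem 3).** If the kernels are jointly quasi-analytic in all types, one separated agent on each cycle is enough. The equilibrium has finitely many thresholds.
- **Sharpness (Theorem 4).** Among conditions stated in terms of $m$, the class $\mathcal C^M$, the influence graph and the set of separated agents, these are the weakest possible for positive prior densities in $\mathcal C^M$.

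The two existence theorems also hold for nonlinear and interdependent utilities of class $\mathcal C^M$. All the counterexamples are two-action uniform multigames.

### 1.3 Related work

For private values and a common prior with independent atomless types, Radner and Rosenthal [18] and Milgrom and Weber [16] give pure equilibria for all finite action sets, without any dominance hypothesis. Our contribution therefore concerns correlated types, for which [18] already gives an example of non-existence.

One line of work restricts the information structure so that mixed equilibria can be purified. Barelli and Duggan [3] use a conditionally independent component of each type. He and Sun [11] introduce coarser inter-player information, which characterizes existence for a whole class of payoffs at once. De Castro [5] uses a richness condition that separates beliefs from preferences. A second line uses the structure of best responses: strategic complementarities [21], monotone strategies [1, 19], monotonicity resulting from weak dependence [15], or a potential [8]. Section 2.5 gives a game covered by our theorems that has no potential and no monotone equilibrium. Its prior does not guarantee pure equilibria for general payoffs either.

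Several of our tools are classical. Obtaining purity by making ties negligible goes back to Harsanyi [10] and is the method of [13]. Dominance types are familiar from global games [4]. Analyticity has been used to show that mixed equilibria in games with a continuum of actions have discrete support [9, 14]. The passage to a limit of step strategies follows Athey [1]. We also use the o-minimality theorem of Rolin, Speissegger and Wilkie [20] and Laguerre's rule of signs [17]. To our knowledge, Theorems 2–4 are new.

## 2 Uniform multigames with quasi-analytic priors

### 2.1 General remarks

Every weight sequence is nondecreasing and log-convex, and satisfies $M_q\ge q!$ and $M_pM_q\le M_{p+q}$. Hence $\mathcal C^M$ contains the analytic functions and is closed under products and affine substitutions.

Throughout Section 2, $M$ is quasi-analytic and every utility $u_i(a,\cdot)$ belongs to $\mathcal C^M(\Theta^n)$. The latter condition holds in every uniform multigame. When $m=2$ we identify $\Theta$ with $[0,1]$.

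**Definition 6.** Agent $i$ has *$M$-regular beliefs* if each function $F_i(\cdot,\theta_{-i})$ extends smoothly to a fixed neighbourhood of $\Theta$, measurably in $\theta_{-i}$, and
$$|\partial_{\theta_i}^\alpha F_i(\theta)|\le h(\theta_{-i})R^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha,$$
where $R$ is a constant and $h$ is integrable.

No regularity in the other agents' types is required. Thus every kernel that does not depend on $\theta_i$ qualifies. So does every common prior with density
$$F(\theta)\prod_k g_k(\theta_k),\tag{3}$$
where $F\in\mathcal C^M(\Theta^n)$ is positive and the $g_k$ are arbitrary densities: take $F_i=F\prod_{k\ne i}g_k$. Examples include nondegenerate Gaussian distributions conditioned on $\Theta^n$, and finite mixtures of them.

We use the Denjoy–Carleman theorem [12, Theorem 1.3.8]: *if $M$ is quasi-analytic, a smooth function on an interval that satisfies (2) and vanishes with all its derivatives at one point is identically zero.*

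**Lemma 1.**

1. *Fix $C,R,\gamma>0$ and $t^*\in[0,1]$. There is a common finite bound on the number of zeros of the smooth functions $g$ on $[0,1]$ that satisfy (2) and $|g(t^*)|\ge\gamma$.*
2. *For every $m$, a nonzero function in $\mathcal C^M(\Theta)$ is nonzero almost everywhere.*

*Proof.* (1) Suppose that $g_\nu$ satisfies the hypotheses and has at least $\nu^2$ zeros. Some interval of length $1/\nu$ contains $\nu$ of them. Pass to a subsequence along which these intervals converge to a point $t_0$. By the Arzelà–Ascoli theorem we may also assume that $g_\nu$ converges uniformly, with all its derivatives, to a function $g$.

The limit satisfies (2), and $g(t^*)\ne0$. By Rolle's theorem, $g_\nu^{(q)}$ has a zero in the chosen interval whenever $q<\nu$. Hence all derivatives of $g$ vanish at $t_0$, contradicting the Denjoy–Carleman theorem.

(2) Choose an interior point at which the function is nonzero. By part 1, every segment from this point to the boundary contains finitely many zeros. Integration in polar coordinates shows that the zero set is null. ∎

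### 2.2 Threshold strategies

For distinct $b,b'\in A_i$, define the *advantage function*
$$D_i^{bb'}(\theta_i;\sigma)=W_i(b,\theta_i;\sigma)-W_i(b',\theta_i;\sigma).$$
In a multigame with independent types this function is linear, and its coefficient vector is the threshold of [13]. In general its zero set plays the role of the threshold. When $m=2$, a *step strategy* is a pure strategy that is constant between finitely many points, called its *thresholds*.

**Proposition 1.** *Suppose that agent $i$ is separated and has $M$-regular beliefs. For every profile $\sigma$, its advantage functions are nonzero elements of $\mathcal C^M(\Theta)$, and almost every type has a unique best response.*

*If $m=2$, this best response agrees almost everywhere with a step strategy. The number of zeros of the advantage functions, and hence the number of thresholds, is bounded independently of $\sigma$.*

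*Proof.* Differentiate under the integral sign and apply Leibniz's rule. This shows that $D_i^{bb'}(\cdot;\sigma)$ satisfies (2) with constants independent of $\sigma$.

By separation and compactness, after exchanging $b$ and $b'$ if necessary, the difference (1) is at least some $\gamma>0$ for all $\theta_i$ in a nonempty open set and all $a_{-i},\theta_{-i}$. Choose $\theta^*$ in that set with $Z_i(\theta^*)>0$. Then
$$D_i^{bb'}(\theta^*;\sigma)\ge\gamma Z_i(\theta^*)>0\quad\text{for every }\sigma.$$
Apply Lemma 1 to each of the finitely many pairs $b,b'$. Outside the resulting zero sets, the best response is unique and locally constant. ∎

### 2.3 Existence of pure Bayesian Nash Equilibrium

**Theorem 2.** *Let $M$ be quasi-analytic. Let $G$ be a uniform multigame, or more generally a Bayesian game with utilities in $\mathcal C^M(\Theta^n)$. If every agent on a cycle of the influence graph is separated and has $M$-regular beliefs, then $G$ has a pure BNE.*

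*If all agents have these two properties, then every BNE is pure almost everywhere.*

*Proof.* The second statement follows from Proposition 1.

For the first, order the strongly connected components of the influence graph so that arcs between components point forward. Start with any pure profile and revise the components in this order, keeping the other strategies fixed at each step.

If the current component is a single agent, give it its first best response in a fixed ordering of its actions. This strategy is measurable.

Otherwise, every agent in the component lies on a cycle. Integrate out the types of the other agents and apply Theorem 1 to the game among the component's members. By Proposition 1, the resulting strategies are pure almost everywhere. Make them pure on the remaining null sets.

A later revision does not change the advantage functions of an earlier component, since no arc points backward. The final profile is therefore a pure BNE. ∎

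A purely cooperative or purely competitive local game makes a vertex of $\Theta$ a dominance type. Thus [13, Theorem 4] is a special case of Theorem 2, with two actions and kernels independent of the agent's own type.

For Gaussian priors, the dominance type may even lie outside the simplex. This gives a correlated counterpart of the nonzero-threshold condition in [13, Theorem 3].

**Corollary 1.** *Let $P$ be the affine hull of $\Theta$. Consider a uniform multigame with a common prior (3), where $F$ is positive and real analytic on all of $P^n$. Suppose that, for every $i$ and all distinct $b,b'\in A_i$, no convex combination of the vectors*
$$\delta(a_{-i})=\big(u_{ij}(b,a_{-i})-u_{ij}(b',a_{-i})\big)_{j=1}^m$$
*is zero. Then a pure BNE exists, and every BNE is pure almost everywhere.*

*Proof.* By strict separation from a compact convex set, some $v\in\mathbb R^m$ has $v\cdot\delta(a_{-i})>0$ for all $a_{-i}$. Perturb $v$ so that its coordinates have nonzero sum, and rescale it to a point $\theta^*\in P$. All the numbers $\theta^*\cdot\delta(a_{-i})$ have the same strict sign.

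The integral defining $D_i^{bb'}$ is real analytic on $P$ and is nonzero at $\theta^*$. It is therefore not identically zero on $\Theta$. Apply Lemma 1 and Theorem 1. ∎

### 2.4 Double games

An agent that is not separated can be indifferent at every type, so ties need not be negligible. With one-dimensional types we can nevertheless obtain a pure equilibrium. We perturb the game until all agents are separated, and show that the number of thresholds stays bounded as the perturbation vanishes.

We need the following theorem of [20]: *for a quasi-analytic weight sequence $M$, the real field expanded by the functions of $\mathcal C^M([0,1]^d)$, $d\ge1$, is o-minimal.* We use it through uniform finiteness [6, Chapter 3]: *if $\Phi(t,y)$ is definable in an o-minimal structure, there is an $N$ such that, for every $y$, the zero set of $\Phi(\cdot,y)$ is either infinite or has at most $N$ points.* Sums, products and compositions of definable functions are definable.

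**Theorem 3.** *Let $M$ be quasi-analytic and $m=2$. Let $G$ be a double game, or more generally a Bayesian game with utilities in $\mathcal C^M([0,1]^n)$, and suppose that every $F_i$ belongs to $\mathcal C^M([0,1]^n)$. If every cycle of the influence graph contains a separated agent, then $G$ has a pure BNE in step strategies.*

*Proof.* Let $S$ be the set of separated agents.

*Step 1: perturbation.* For $i\notin S$, choose an injective function $\rho_i:A_i\to\mathbb R$. For $0<\varepsilon\le1$, define $G^\varepsilon$ by replacing the utility of each such agent with
$$u_i^\varepsilon(a,\theta)=\theta_i\,u_i(a,\theta)+\varepsilon\rho_i(a_i),\qquad\theta_i\in[0,1].$$
This adds no arc to the influence graph. The type $\theta_i=0$ is now a dominance type for every pair of actions, so all agents of $G^\varepsilon$ are separated. Their beliefs are $M$-regular.

By Theorem 2 and Proposition 1, $G^\varepsilon$ has a BNE $s^\varepsilon$ in step strategies. Every advantage function at $s^\varepsilon$ has finitely many zeros, and we take the thresholds among these zeros.

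*Step 2: a bound independent of $\varepsilon$.* The utilities of the agents in $S$ are unchanged, so Proposition 1 bounds their numbers of thresholds uniformly.

The graph induced on $I\setminus S$ is acyclic. Order these agents so that arcs between them point forward, and argue by induction. Fix $i\notin S$, and suppose that every agent with an arc to $i$ uses at most $N$ thresholds, for all $\varepsilon$.

When computing the advantage functions of $i$, we may replace the strategies of its remaining opponents by constants. Allowing repeated thresholds, the opponents' profile is then described by a vector $y\in[0,1]^{N(n-1)}$ of thresholds and by one of finitely many *patterns* of actions on the successive intervals.

Fix $b\ne b'$. For $t\in[0,1]$ and $x\in[0,1]^{n-1}$, write $[0,x]=\prod_{k\ne i}[0,x_k]$ and put
$$
\begin{aligned}
H_0(t,x)&=\int_{[0,x]}F_i(t,\theta_{-i})\,d\theta_{-i},\\
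H_{a_{-i}}(t,x)&=\int_{[0,x]}F_i(t,\theta_{-i})\big[u_i(b,a_{-i},t,\theta_{-i})-u_i(b',a_{-i},t,\theta_{-i})\big]\,d\theta_{-i}.
\end{aligned}
$$
These functions belong to $\mathcal C^M([0,1]^n)$. Indeed, each derivative is a partial integral of a derivative of the integrand of no larger order, and $M$ is nondecreasing.

The thresholds cut $[0,1]^{n-1}$ into $(N+1)^{n-1}$ boxes, on each of which the opponents' actions are constant. The contribution of a box with actions $a_{-i}$ to the advantage in $G^\varepsilon$ is the alternating sum, over its corners $x$, of
$$t\,H_{a_{-i}}(t,x)+\varepsilon\big(\rho_i(b)-\rho_i(b')\big)H_0(t,x).$$
For each pattern, the advantage is therefore a definable function of $(t,y,\varepsilon)$.

At the parameters given by $s^\varepsilon$, its zero set in $t$ is finite by Step 1. Uniform finiteness bounds the size of that set independently of $\varepsilon$. There are finitely many patterns and pairs $b,b'$, so the induction is complete.

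*Step 3: the limit.* Choose a sequence $\varepsilon\to0$ along which all patterns are constant and all thresholds converge. Then each $s_i^\varepsilon$ converges to a step strategy $s_i$ outside a finite set.

By dominated convergence, $W_i^\varepsilon(b,t;s^\varepsilon)$ tends to $W_i(b,t;s)$ for $i\in S$, and to $t\,W_i(b,t;s)$ for $i\notin S$. The best-response inequalities pass to the limit for almost every $t$. Dividing by $t>0$ where necessary shows that $s$ is a BNE of $G$. ∎

In particular, a double game with a positive analytic prior density has a pure BNE as soon as all agents but one are separated. With two agents and two actions, it suffices that one agent has one purely cooperative or purely competitive local game.

### 2.5 Examples

**The Sustainable Adoption Decision Problem.** In this model from [13], allow each of $n$ countries finitely many levels of adoption. Suppose that one local game, reputation, strictly rewards a higher level whatever the others do. Then every country is separated. Theorem 2 gives a pure BNE under every prior of the form (3), whatever the remaining local games are.

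**A Matching Pennies variation.** Take two agents with actions $\pm1$ and two local games. Write $x_i=\theta_{i1}-\theta_{i2}\in[-1,1]$, and let
$$u_1=a_1\big(x_1-\tfrac12a_2\big),\qquad u_2=a_2\big(x_2+\tfrac12a_1\big),\qquad f\propto e^{-(x_1-x_2)^2/2v}.$$
Both agents are separated, so a BNE in step strategies exists for every $v>0$. When $|x_1|,|x_2|<1/2$, the complete-information game has no pure equilibrium, and hence no potential.

The number of thresholds needed tends to infinity as $v\to0$. Otherwise, a subsequence of equilibria would converge to step strategies $s_1,s_2$. The beliefs of type $x$ concentrate at $x$. For almost every $|x|<1/2$ we would therefore have both $s_2(x)=s_1(x)$ and $s_1(x)=-s_2(x)$, which is impossible. In particular, there is no monotone equilibrium for small $v$.

Existence does not follow from a property of the prior alone either. The integral operator $T$ with kernel $f$ is symmetric. It is injective, since up to positive factors it is a Laplace transform. If the utilities are changed to $-a_1a_2$ and $a_1a_2$, a pure BNE would give the contradiction
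$$0<\|Ts_1\|_1=\langle s_2,Ts_1\rangle=\langle s_1,Ts_2\rangle=-\|Ts_2\|_1.$$

## 3 Uniform multigames without a pure equilibrium

### 3.1 General remarks

The games in this section have $L\ge2$ agents, indexed modulo $L$, and influence graph $1\to2\to\dots\to L\to1$. The actions are $C=+1$ and $D=-1$. We describe a strategy by its expected action $z_k:\Theta\to[-1,1]$. Put $\epsilon_1=-1$ and $\epsilon_k=1$ for $2\le k\le L$.

Two of the constructions use the same form of prior. Let $E$ be the set of unordered pairs $\{k-1,k\}$; it has a single element when $L=2$. Given continuous functions $e_{k,l}$ on $\Theta$ with mean zero, for $l\ge1$, put
$$f_0(\theta)=1+\sum_{l\ge1}\eta_l\sum_{\{k,k'\}\in E}e_{k,l}(\theta_k)\,e_{k',l}(\theta_{k'}).\tag{4}$$
We always choose $\eta_l>0$ so small that the supremum norms of the terms after $1$ add up to less than $1/4$. Then $f_0$ is a positive density with uniform marginals.

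Set $e_{k,0}=1$, $\eta_0=1$ and $c_{k,l}=\int z_ke_{k,l}$. In the next integral, any term of (4) involving an agent other than $k-1$ and $k$ contributes zero. Hence
$$\int f_0(\theta)\,z_{k-1}(\theta_{k-1})\,d\theta_{-k}=B_k(\theta_k):=\sum_{l\ge0}\eta_l\,c_{k-1,l}\,e_{k,l}(\theta_k),\tag{5}$$
and the series converges uniformly.

### 3.2 Double games with no separated agent

**Proposition 2.** *For every $L\ge2$, there is a double game on the $L$-cycle with a positive analytic prior density and no pure BNE.*

*Proof.* Identify $\Theta$ with $[0,1]$. Let $u_k=\epsilon_ka_ka_{k-1}$ in both local games, and take
$$f(\theta)=\int_0^1\prod_{k=1}^L\frac{e^{\omega\theta_k}}{Z(\omega)}\,d\omega,\qquad Z(\omega)=\int_0^1e^{\omega t}\,dt.$$
Define $Tg(x)=\int_0^1e^{xt}g(t)\,dt$. This operator is injective on bounded functions, and its values are entire. In a pure BNE,
$$z_k=\epsilon_k\operatorname{sign}T\big(Z^{-2}\,Tz_{k-1}\big)\quad\text{almost everywhere}.\tag{6}$$
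The function inside the sign is nonzero and entire, so each $z_k$ agrees almost everywhere with a step function.

Consider a bounded $g$ whose sign is almost everywhere a step function with values $\pm1$. Let $N(g)$ be its number of sign changes in $(0,1)$, and let $\ell(g)$ be its sign just to the left of $1$.

Laguerre's rule [17, Part V] says that $Tg$ has at most $N(g)$ real zeros. We recall the proof. The case $N(g)=0$ is clear. If $g$ changes sign at $t_0$, then $(t-t_0)g$ has one sign change fewer, and
$$\frac d{dx}\big(e^{-t_0x}\,Tg(x)\big)=e^{-t_0x}\,T\big((t-t_0)g\big)(x).$$
Induction and Rolle's theorem give the rule.

Thus $N(Tg)\le N(g)$. If equality holds, all real zeros of $Tg$ lie in $(0,1)$. Then $\ell(Tg)$ is the sign of $Tg(x)$ for large $x$. That sign is $\ell(g)$, because the last interval dominates the integral.

By (6), $N$ cannot increase at any step around the cycle. Equality therefore holds at every application of $T$, and $\ell(z_k)=\epsilon_k\ell(z_{k-1})$ for all $k$. This contradicts $\prod_k\epsilon_k=-1$. ∎

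### 3.3 Three or more local games

With $m\ge3$, a threshold is a hypersurface. It can transmit infinitely many moments of an opponent's strategy, and one agent that is not separated is enough to destroy existence.

**Proposition 3.** *For every $m\ge3$ and $L\ge2$, there is a uniform multigame on the $L$-cycle with a positive analytic prior density and no pure BNE, in which each of the agents $2,\dots,L$ has a purely cooperative local game.*

*Proof.* Write $x_k=\theta_{k1}-\theta_{k2}$ and $r_k=\theta_{k1}+\theta_{k2}$. Let $u_1=-a_1a_L$ in every local game, and let
$$u_k=a_k\big(x_k+\tfrac12r_ka_{k-1}\big)\qquad(2\le k\le L).$$
The first local game is purely cooperative for each $k\ge2$.

Choose polynomials $e_{1,l}$ which, together with $1$, form an orthonormal basis of $L^2(\Theta)$. For $k\ge2$, let $e_{k,l}$ be the orthonormal polynomial of degree $l$ in the single coordinate $\theta_{k3}$. Take the prior (4), with $\eta_l$ so small that the series converges uniformly on a complex neighbourhood of $\Theta^L$. The density is then analytic.

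Consider any BNE, and let $k\ge2$. By (5), the conditional expectation of $a_{k-1}$ given $\theta_k$ is $B_k$. It lies in $[-1,1]$ and depends only on $\theta_{k3}$.

Given $\theta_{k3},\dots,\theta_{km}$, the coordinate $x_k$ is uniform on $[-r_k,r_k]$. Hence $z_k=\operatorname{sign}(x_k+r_kB_k/2)$ almost everywhere, and the conditional mean of $z_k$ is $B_k/2$. It follows that
$$c_{k,l}=\tfrac12\eta_l\,c_{k-1,l}\qquad(2\le k\le L,\ l\ge0).$$

Optimality for agent 1 gives $z_1B_1\le0$ almost everywhere. Therefore
$$0\ge\int z_1B_1=2^{1-L}\sum_{l\ge0}\eta_l^L\,c_{1,l}^2.$$
All the $c_{1,l}$ vanish, so $z_1=0$ almost everywhere. In every BNE, almost every type of agent 1 randomizes evenly. ∎

### 3.4 Priors that are not quasi-analytic

**Proposition 4.** *Let $M$ be a weight sequence that is not quasi-analytic. For every $m\ge2$ and $L\ge2$, there is a uniform multigame on the $L$-cycle such that:*

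1. *every agent has both a purely cooperative and a purely competitive local game;*
2. *the common prior has uniform marginals and a positive density in $\mathcal C^M(\Theta^L)$;*
3. *there is no pure BNE.*

*Proof.* On the simplex, let $x$ be the first coordinate minus the second, and let $y$ list the last $m-2$ coordinates. The reflection $\tau(x,y)=(-x,y)$ preserves the simplex and its measure. The words *even* and *odd* refer to $\tau$. Take
$$u_k=a_k\big(x_k+\tfrac12\epsilon_ka_{k-1}\big).$$
This is linear in the type, because the coordinates sum to one. Every type with $|x|>1/2$ has the strictly dominant action $\operatorname{sign}x$. This gives property 1.

*Step 1: cutoff functions.* Let $X$ denote the space of smooth functions, on a Euclidean space of the appropriate dimension, with finite norm
$$\|g\|_X=\sup_\alpha\|\partial^\alpha g\|_\infty/M_{|\alpha|}.$$
It is a Banach space, and $\|g\otimes h\|_X\le\|g\|_X\|h\|_X$.

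We use [12, Theorem 1.3.5]: *for a positive, nonincreasing, summable sequence $(w_q)_{q\ge0}$, the infinite convolution of the uniform densities on $[-w_q/2,w_q/2]$ is a smooth density $\varphi$ with $|\varphi^{(q)}|\le2^q/(w_0\cdots w_q)$.* This density is even and is supported in an interval of length $\sum_qw_q$.

Take $w_0=w$ and $w_q=\min(w,2M_{q-1}/M_q)$. The sum is finite and tends to zero with $w$. For all but finitely many $q$ the minimum is the second term, so $\varphi\in X$. Tensor products now give mollifiers in $X$ with arbitrarily small support. Their convolutions with integrable functions also lie in $X$.

We can therefore choose the following functions in $X$, all supported in the interior of $\Theta$.

- An odd function $\chi$, supported in $\{|x|>1/2\}$, with $\int\chi\operatorname{sign}x=1$.
- An even function $\kappa$ with $0\le\kappa\le1$, supported in $\{|x|<\gamma\}$, such that $Q=\{\kappa=1\}$ is a box with nonempty interior. Here $0<\gamma<1/2$ and $2L\gamma\|\chi\|_\infty<1/4$. A mollified indicator of a small symmetric box has these properties.
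- An orthonormal basis $(e_{1,l})_{l\ge1}$ of the mean-zero subspace of $L^2(Q)$, with supports in $Q$. To obtain it, mollify a dense sequence of mean-zero functions compactly supported in the interior of $Q$, and apply Gram–Schmidt.
- Nonzero odd functions $(p_l)_{l\ge1}$ with pairwise disjoint supports in $Q$. Put $e_{k,l}=p_l$ for $2\le k\le L$.

*Step 2: the prior.* Choose the $\eta_l$ so small that (4) also converges in $X$, and set
$$f(\theta)=f_0(\theta)-2\sum_{k=1}^L\epsilon_k\,x_k\,\kappa(\theta_k)\,\chi(\theta_{k-1}).$$
Then $f\in\mathcal C^M(\Theta^L)$ and $f>1/2$. Its marginals are uniform because $x\kappa$ and $\chi$ are odd. This gives property 2.

Let $d=(1-\kappa)x$. This function is odd, vanishes on $Q$, and is nonzero almost everywhere outside $Q$. Fix any BNE. We claim that
$$z_k=\operatorname{sign}\big(d+\tfrac12\epsilon_kB_k\big)\tag{7}$$
at almost every type where the argument is nonzero.

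If $|x|>1/2$, then $d=x$ and $B_k=c_{k-1,0}\in[-1,1]$, so (7) is the dominant action. Dominance also gives $\int\chi z_{k-1}=1$. If $|x|\le1/2$, then $\chi(\theta_k)=0$, and the conditional expectation of $a_{k-1}$ is $B_k-2\epsilon_kx\kappa$. This includes the case $L=2$. Substitution in the utility gives (7).

*Step 3: agents $2,\dots,L$ preserve signs.* Write $\mu_k=c_{k,0}$, and let $2\le k\le L$. The argument in (7) is $\mu_{k-1}/2+Y$, with $Y$ continuous and odd.

Suppose $\mu_{k-1}>0$. At least one of $\mu_{k-1}/2\pm Y$ is positive, so $z_k+z_k\circ\tau\ge0$ almost everywhere. Near $x=0$ both are positive. Hence $\mu_k>0$. The negative case is symmetric, and we obtain:

**(A)** If $\mu_{k-1}\ne0$, then $\mu_{k-1}\mu_k>0$.

For $l\ge1$ we have
$$c_{k,l}=\int_{\{p_l>0\}}p_l\,(z_k-z_k\circ\tau).$$
At a point where $p_l>0$ and at its reflection, the arguments in (7) are respectively $\tfrac12(\mu_{k-1}\pm\eta_lc_{k-1,l}\,p_l)$. A strictly larger argument gives a weakly larger expected action, even if one of the arguments is zero. Consequently:

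**(B)** We have $c_{k-1,l}\,c_{k,l}\ge0$.

**(C)** If $\mu_{k-1}=0$ and $c_{k-1,l}\ne0$, then $c_{k,l}\ne0$.

**(D)** If $\mu_{k-1}\ne0$ and $c_{k-1,l}=0$, then $c_{k,l}=0$.

These imply
$$c_{1,l}\,c_{L,l}\ge0\qquad\text{for every }l\ge0.\tag{8}$$
For $l=0$, use (A). For $l\ge1$ with $c_{1,l}\ne0$, (B) shows that the sequence $c_{1,l},c_{2,l},\dots$ keeps its sign until it first vanishes. If this happens at $k$, then $\mu_{k-1}\ne0$ by (C). All later terms then vanish by (A) and (D).

*Step 4: agent 1 must randomize.* Let $z^0=\operatorname{sign}d$, with value $0$ where $d=0$. It is odd and vanishes on $Q$, so $\int z^0e_{1,l}=0$ for all $l\ge0$. By (7), the integrand on the left below is nonnegative:
$$\int(z_1-z^0)\big(d-\tfrac12B_1\big)=\int(z_1-z^0)\,d-\tfrac12\sum_{l\ge0}\eta_l\,c_{1,l}\,c_{L,l}.$$
On the right, the integral is nonpositive, and the sum is nonnegative by (8). Both integrals therefore vanish.

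The vanishing of the right integral gives $z_1=z^0$ almost everywhere outside $Q$. On $Q$, the left integrand equals $|B_1|/2$, so $B_1=0$ there. The functions $1,e_{1,1},e_{1,2},\dots$ are orthogonal in $L^2(Q)$, so $c_{L,l}=0$ for every $l\ge0$.

Now (A) gives $\mu_k=0$ for every $k$, and (C) gives $c_{1,l}=0$ for every $l\ge1$. Also $\int_Qz_1=\mu_1-\int z^0=0$. Thus $z_1$ is orthogonal to a complete system in $L^2(Q)$, and $z_1=0$ almost everywhere on $Q$. This gives property 3. ∎

### 3.5 A classification of multigames

Fix $m\ge2$, a weight sequence $M$, a directed graph $H$ on $I$ without loops, and a set $S\subseteq I$.

**Definition 7.** The class $\mathcal G(m,M,H,S)$ consists of the uniform multigames with $m$ local games and finite action sets such that:

1. the influence graph is contained in $H$;
2. every agent in $S$ is separated;
3. there is a common prior with a positive density in $\mathcal C^M(\Theta^n)$.

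**Theorem 4.** *Every game in $\mathcal G(m,M,H,S)$ has a pure BNE if and only if the corresponding condition in the table holds.*

| | $m=2$ | $m\ge3$ |
|---|---|---|
| $\sum_qM_q/M_{q+1}=\infty$ | every cycle of $H$ meets $S$ | every cycle of $H$ lies in $S$ |
| $\sum_qM_q/M_{q+1}<\infty$ | $H$ has no cycle | $H$ has no cycle |

*When the condition fails, there is a two-action counterexample in which every agent of $S$ has a purely cooperative local game.*

*Proof.* Sufficiency in the first row is Theorem 3 for $m=2$ and Theorem 2 for $m\ge3$. If $H$ has no cycle, Theorem 2, applied with the sequence $q!$, places no condition on any agent. This gives the second row.

For necessity, choose a cycle that violates the relevant condition. Give each agent outside it the utility $a_k\in\{\pm1\}$ and an independent uniform type. Such an agent has purely cooperative local games and creates no arc. On the cycle, use the following game.

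- In the first row with $m=2$, the cycle avoids $S$. Use Proposition 2.
- In the first row with $m\ge3$, number the cycle so that agent 1 is outside $S$. Use Proposition 3.
- In the second row, use Proposition 4.

Analytic densities belong to every class $\mathcal C^M$, so in each case the game lies in $\mathcal G(m,M,H,S)$. A pure BNE would restrict to a pure BNE of the game on the cycle, and there is none. ∎

## 4 Conclusion

The existence theorem of Huot and Edalat holds for any finite number of actions and for arbitrarily strong correlation, provided that agents are separated and beliefs vary quasi-analytically with the agent's own type (Theorem 2). In double games with jointly quasi-analytic kernels, one separated agent on each cycle suffices (Theorem 3). Dominance is unnecessary for a common independent atomless prior, but Theorem 4 shows exactly where it is needed once types are correlated. The same theorem shows that no Denjoy–Carleman class beyond the quasi-analytic ones is sufficient when there is a cycle.

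Theorem 4 classifies families of games, and an individual game outside its conditions may still have a pure equilibrium. The bounds on the number of thresholds in Theorem 3 are also not explicit. Making them effective would be a first step towards extending the equilibrium search methods of [13] to correlated types.
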